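# Locating Change-Points by Maximum Mean Discrepancy of Ordinal Patterns: The Exact Cost of Recalibration

Claude

*Autonomous unpublished manuscript*

## Abstract

Sinn, Ghodsi and Keller proved that Maximum Mean Discrepancy (MMD) of ordinal pattern distributions finds a change between two ergodic regimes on a fixed grid of blocks, provided that monotone recalibrations of the measuring device have density zero. We determine how accurately the change can be located when recalibrations occur at a density $\varepsilon\ge 0$, with additional bursts of size $B$ that may be proportional to the sample size. Let $\delta$ be the MMD between the two regimes over a function class adapted to recalibrations. If $\delta>4\varepsilon$, the optimal error is $B/(\delta-4\varepsilon)$, up to a factor arbitrarily close to one and an additive term that stays bounded almost surely. Adapting to an unknown $\varepsilon$ costs exactly a factor of two. For $\varepsilon=0$, we find the optimal constant for each individual pair of regimes. No mixing or moment conditions are required.

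## 1 INTRODUCTION

Long physiological recordings are rarely made with a device whose response stays fixed. Electrodes move and gains are readjusted, and each such event applies a new, unknown monotone transformation to all later measurements. A change-point method for such data has to tell a change of the dynamics from a change of the instrument. Ordinal patterns (Bandt and Pompe, 2002) are a natural tool, since only the patterns that straddle a recalibration are affected by it.

Sinn, Ghodsi and Keller (2012) turned this observation into a consistency theorem. They divide the sample into a fixed number of blocks of length $w$ and compare the pattern distributions of the blocks by MMD with a Gaussian kernel. The change is assumed to lie on a block boundary and to alter the pattern distribution. Their Theorems 1 and 2 show that the right boundary is eventually selected as $w\to\infty$, if there are $o(w)$ recalibrations. The result gives no accuracy below the block length and does not cover frequent recalibrations.

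In this paper, we find the exact loss of accuracy that recalibrations cause. An interval of length $\ell$ may contain about $\varepsilon\ell+B$ of them, chosen with full knowledge of the signal, and the change need not lie on a grid. We use MMD over the functions of a pattern that react little to a single recalibration. Let $\delta_d$ be the resulting discrepancy between the regimes for patterns of order $d$, and let $\rho=\sup_d\delta_d$. Our error bounds have the form $KB+R$, where $R$ is almost surely finite and does not depend on the sample size. We identify the infimum of the possible slopes $K$ in three situations.

1. If $\varepsilon$ is known and the regimes are not, the minimax slope is $1/(\delta_d-4\varepsilon)$. The condition $\delta_d>4\varepsilon$ cannot be relaxed.
2. If one estimator has to work for all $\varepsilon<\delta_d/4$, the minimax slope is $2/(\delta_d-4\varepsilon)$.
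3. If $\varepsilon=0$, the optimal slope is $1/\rho$ for every pair of regimes, and knowing their laws does not help.

The setting of Sinn et al. is the case $\varepsilon=B=0$ of the second result.

Section 2 introduces the model, the discrepancy and the estimator. Section 3 contains the main theorem, its adaptive versions, the lower bounds and a discussion of related work. Section 4 gives two examples, and Section 5 concludes.

## 2 OUTLINE OF THE METHOD

Let $\mathbf X=(X_t)_{t\in\mathbb Z}$ be a real-valued process with increments $Y_t=X_t-X_{t-1}$. We use the two conditions of Sinn et al. (2012):

(A1) The finite-dimensional distributions of $(Y_t)$ have Lebesgue densities.

(A2) Each of $(Y_0,Y_{-1},\ldots)$ and $(Y_1,Y_2,\ldots)$ is strictly stationary and ergodic.

The laws of the two sequences in (A2) are the *regimes*. The sequences may depend on each other in any way. Our upper bounds use only (A2).

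We observe the vector
$$Z_t=h_t(X_t),\qquad t=-m,\ldots,n,$$
where $m,n\in\mathbb N$ and each $h_t:\mathbb R\to\mathbb R$ is strictly increasing. The sum $N=m+n$ is known, but $m$ is not. An estimator selects a position in the observed vector. We label this position by its time $\hat\tau$, so the error is $|\hat\tau|$.

The family $(h_t)$ is the *calibration*, and $C=\{t\in(-m,n]:h_t\ne h_{t-1}\}$ is the set of *recalibration times*. All intervals of time are intervals of integers. For $I=(u,v]$, put $|I|=v-u$ and $\|I\|=\max(|u|,|v|)$.

Fix a nondecreasing function $r\geq 0$ with $r(k)=o(k)$; the estimators will not depend on it. For $\varepsilon,B\ge0$, a calibration is *$(\varepsilon,B)$-admissible* if the following holds:

(A3) Every interval $I\subset(-m,n]$ satisfies
$$b(I):=\#(C\cap I)-\varepsilon|I|\ \le\ B+r(\|I\|).$$

The excess $b$ may be negative, and it is additive over adjacent intervals.

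### 2.1 ORDINAL PATTERN DISTRIBUTIONS

The *ordinal pattern* of a finite sequence is the permutation that sorts it, with ties resolved by the time index. Let $\Pi_d$ be the set of patterns of $d+1$ values. The pattern of $(X_{t-d},\ldots,X_t)$ is a function of $Y_{t-d+1},\ldots,Y_t$. By (A2), it has one distribution $\mathbf p_-$ for all $t\le0$ and one distribution $\mathbf p_+$ for all $t\ge d$.

Let $x,x'$ be sequences indexed by $u,\ldots,v$. A set $S\subset(u,v]$ divides the indices into *pieces* by separating $t-1$ from $t$ for each $t\in S$. We say that $S$ *reconciles* $x$ and $x'$ if they have the same pattern on every piece. For example, $C$ reconciles $(X_t)$ and $(Z_t)$.

Let $c(x,x')$ be the least size of a reconciling set. It depends only on the two patterns. It is a metric on $\Pi_d$ with values at most $d$; the triangle inequality follows by taking unions of reconciling sets. When $x,x'$ are understood, we write $c((u,v])$ for the distance between their restrictions to $u,\ldots,v$. Restricting a reconciling set gives
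$$c((u,s])+c((s,v])\ \le\ c((u,v]).\tag{1}$$

MMD can be defined for any class of functions (Gretton et al., 2012). We take the class $\mathcal F_d$ of all $f:\Pi_d\to\mathbb R$ with $|f(\pi)-f(\pi')|\le c(\pi,\pi')/d$, and set
$$\mathrm{MMD}_d(\mathbf p,\mathbf q):=\max_{f\in\mathcal F_d}\sum_{\pi}f(\pi)\big(\mathbf p(\pi)-\mathbf q(\pi)\big)=\frac1d\,\min\mathbb E\,c(\pi,\pi').\tag{2}$$
The minimum is over couplings of $\pi\sim\mathbf p$ and $\pi'\sim\mathbf q$, and the equality is Kantorovich–Rubinstein duality on a finite metric space. Thus $\mathrm{MMD}_d(\mathbf p,\mathbf q)$ is a norm of $\mathbf p-\mathbf q$, and it is at most $1$. Define
$$\delta_d:=\mathrm{MMD}_d(\mathbf p_-,\mathbf p_+),\qquad \rho:=\sup_d\delta_d .$$

**Lemma 1** *Under* (A2)*, we have $\delta_d\ge\delta_1$ and $\lim_{d\to\infty}\delta_d=\rho$. Moreover, $\delta_d\ge|\mathbf p_-(A)-\mathbf p_+(A)|/d$ for every $A\subset\Pi_d$. In particular, $\delta_d>0$ if and only if $\mathbf p_-\ne\mathbf p_+$.*

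*Proof.* Restrict an optimal coupling of order $d+d'$ to the first $d$ and to the last $d'$ increments. By stationarity, this gives couplings of orders $d$ and $d'$. Hence (1) shows that $d\mapsto d\delta_d$ is superadditive. This implies $\delta_d\ge\delta_1$ and, by Fekete's lemma, the convergence. For the last inequality, note that $\pm\mathbf 1_A/d\in\mathcal F_d$. □

### 2.2 EMPIRICAL ORDINAL PATTERN DISTRIBUTIONS

For a sequence $x$ and $I=(u,v]$ with $|I|\ge d$, let $\hat{\mathbf p}_x(I)$ be the empirical distribution of the patterns of $(x_{t-d},\ldots,x_t)$ for $u+d\le t\le v$. If $|I|<d$, let it be the uniform distribution. We abbreviate $\hat{\mathbf p}=\hat{\mathbf p}_Z$.

Each element of a reconciling set lies in at most $d$ of the intervals $(t-d,t]$. For $|I|\ge d$, it follows that
$$(|I|-d+1)\,\mathrm{MMD}_d\big(\hat{\mathbf p}_x(I),\hat{\mathbf p}_{x'}(I)\big)\ \le\ \frac1d\sum_{t=u+d}^{v}c((t-d,t])\ \le\ c(I).\tag{3}$$

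Call $I=(u,v]$ a *left interval* if $v\le0$ and a *right interval* if $u\ge0$. The next theorem separates the effect of the calibration from the sampling error.

**Theorem 1** *Assume* (A2)*. For each $d$ there is a random nondecreasing function $e_d\ge0$, determined by $\mathbf X$ and almost surely satisfying $e_d(k)=o(k)$, such that for every calibration and every right interval $I$,*
$$|I|\,\mathrm{MMD}_d(\hat{\mathbf p}(I),\mathbf p_+)\ \le\ \#(C\cap I)+e_d(\|I\|).$$
*The same holds for left intervals with $\mathbf p_-$ in place of $\mathbf p_+$.*

*Proof.* Let $\mathbf 1_t$ be the point mass at the pattern of $(X_{t-d},\ldots,X_t)$. Put
$$\Sigma_+(j)=\sum_{t=d}^{j}(\mathbf 1_t-\mathbf p_+),\qquad \Sigma_-(j)=\sum_{t=-j+1}^{0}(\mathbf 1_t-\mathbf p_-),$$
where empty sums are zero. With $|\cdot|_d$ denoting the norm in (2), define
$$e_d(k)=d+2\max_{0\le j\le k}\max\big(|\Sigma_+(j)|_d,\,|\Sigma_-(j)|_d\big).$$
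Birkhoff's ergodic theorem gives $e_d(k)=o(k)$ almost surely.

If $|I|<d$, the claim follows from $\mathrm{MMD}_d\le1$. For a right interval $I=(u,v]$ with $|I|\ge d$,
$$(|I|-d+1)(\hat{\mathbf p}_X(I)-\mathbf p_+)=\Sigma_+(v)-\Sigma_+(u+d-1),$$
and this vector has norm at most $e_d(v)-d$. By (3), replacing $X$ with $Z$ adds at most $\#(C\cap I)$. Replacing the factor $|I|-d+1$ with $|I|$ adds less than $d$. For left intervals, use $\Sigma_-(-u-d+1)-\Sigma_-(-v)$ in the same way. □

### 2.3 DETECTING CHANGE-POINTS

Fix an order $d$ and a level $\theta>0$. For an interval $J\subset(-m,n]$ of even length $2\ell$, with halves $J'$ and $J''$, define
$$T(J):=\ell\,\Big(\mathrm{MMD}_d\big(\hat{\mathbf p}(J'),\hat{\mathbf p}(J'')\big)-\theta\Big).$$
The maxima below range over such intervals. They always include the empty interval, for which $T=0$. The method has two steps.

1. For $-m\le s\le n$, let $\bar U(s)=\max_{J\subset(-m,s]}T(J)$ and $\bar V(s)=\max_{J\subset(s,n]}T(J)$. Let $\tilde s$ be the smallest $s$ with $\bar U(s)\ge\bar V(s)$.
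2. Let $U(s)=\max_uT((u,s])$ and $V(s)=\max_vT((s,v])$. If $U(\tilde s)>V(\tilde s)$, let $\hat\tau$ be the largest $s<\tilde s$ with $U(s)\le V(s)$. Otherwise, let $\hat\tau$ be the smallest $s\ge\tilde s$ with $U(s)\ge V(s)$.

These points exist because all four functions are nonnegative and $\bar V(n)=V(n)=U(-m)=0$.

**Remark 1.** The calibrations of Sinn et al. satisfy (A3) with $\varepsilon=B=0$ and $r(k)$ equal to the number of recalibrations in $[-k,k]$. A fixed set of recalibration times with a natural density of at most $\varepsilon$ on each half-line satisfies (A3) with $B=0$ and a suitable $r$. An arbitrary set of $B$ times satisfies it with $\varepsilon=0$ and $r=0$.

**Remark 2.** One recalibration can alter every later observation, so (A3) does not limit the number of corrupted values. Conversely, an arbitrary outlier is produced by two recalibrations, so outliers are covered by the model.

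**Remark 3.** The sharp constant comes from step 2. The intervals defining $U(s)$ and $V(s)$ are adjacent and therefore share a single allowance $B$. Recalibrations spent on hiding the change on one side of $s$ are not available for imitating a change on the other side.

## 3 LOCALIZATION BY MAXIMUM MEAN DISCREPANCY

The following theorem is our main result. Taking $\theta$ just above $2\varepsilon$ makes $G$ arbitrarily close to $\delta_d-4\varepsilon$.

**Theorem 2** *Assume* (A2) *and $2\varepsilon<\theta<\delta_d-2\varepsilon$. Put $G=\delta_d-2\varepsilon-\theta$ and let $\gamma>0$. There is an almost surely finite random variable $R$ such that*
$$|\hat\tau|\ \le\ (1+\gamma)\,\frac BG+R$$
*holds simultaneously for all $m,n,B$ with $2B+\gamma N\le G\min(m,n)$ and all $(\varepsilon,B)$-admissible calibrations.*

*Proof.* Write $e=e_d$, $\eta=\theta-2\varepsilon$ and $\mu=\min(m,n)$, and fix an outcome with $e(k)=o(k)$. Apply Theorem 1 to both halves of an interval and use the triangle inequality. For a left or right interval $J$ of length $2\ell$, this gives
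$$T(J)\le-\eta\ell+b(J)+2e(\|J\|).\tag{4}$$
For $0<k\le\mu$, it gives
$$T((-k,k])\ge Gk-b((-k,k])-2e(k).\tag{5}$$

Choose $\zeta>0$ with $\zeta\le\min(\eta/2,G/4)$ and $1/(G-\zeta)\le(1+\gamma)/G$. Set
$$R_0=\sup_{v\ge0}\big(r(v)+4e(v)-\zeta v\big)<\infty,\qquad k_0=\Big\lfloor\frac{B+R_0}{G-\zeta}\Big\rfloor+1 .$$
Let $N_0$ be the least positive integer such that all $N\ge N_0$ satisfy $\gamma N>2r(N)+4e(N)$ and $\gamma N\ge4R_0+3G$. For $N<N_0$, we have $|\hat\tau|\le N_0$. Suppose now that $N\ge N_0$. Since $B\le G\mu/2$ and $\mu\ge\gamma N/G$,
$$k_0\le\frac23\mu+\frac{4R_0}{3G}+1\le\mu .$$

Consider step 1. By (4) and (A3), $T(J)\le B+r(N)+2e(N)$ for all left and right intervals $J$. By (5),
$$T((-\mu,\mu])\ge G\mu-B-r(N)-2e(N)>B+r(N)+2e(N).$$
Hence $\bar U(\mu)>\bar V(\mu)$, while $\bar U(s)<\bar V(s)$ for $s\le-\mu$. Therefore $|\tilde s|\le\mu$.

Consider step 2. Let $0<s\le\mu$, and let $V(s)$ be attained at $v=s+2\ell$, where $\ell\ge0$. We have $U(s)\ge T((-s,s])$. By (4), (5) and the additivity of $b$,
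$$\begin{aligned}
U(s)-V(s)&\ge Gs+\eta\ell-b((-s,v])-4e(v)\\
&\ge Gs+\eta\ell-B-\zeta(s+2\ell)-R_0\\
&\ge(G-\zeta)s-B-R_0 .
\end{aligned}$$
So $U>V$ on $[k_0,\mu]$. Exchanging left and right gives $U<V$ on $[-\mu,-k_0]$.

If $U(\tilde s)>V(\tilde s)$, then $-k_0<\tilde s\le\mu$. The search to the left cannot stop in $[k_0,\mu]$, and it stops at $-k_0$ at the latest. If $U(\tilde s)\le V(\tilde s)$, then $-\mu\le\tilde s<k_0$. The search to the right cannot stop in $[-\mu,-k_0]$, and it stops at $k_0$ at the latest. In both cases $|\hat\tau|\le k_0$. The theorem follows with $R=N_0+1+R_0/(G-\zeta)$. □

### 3.1 ADAPTATION

The estimator above requires a choice of both $\theta$ and $d$. We now give a version that needs no information on $\varepsilon$, and a version that uses $\varepsilon$ but needs no choice of $d$. As in Sinn et al., suppose we know a block length $w\le\min(m,n)$. Compare each interval with the first and the last block:
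$$D^d_-(I)=\mathrm{MMD}_d\big(\hat{\mathbf p}(I),\hat{\mathbf p}((-m,-m+w])\big),$$
$$D^d_+(I)=\mathrm{MMD}_d\big(\hat{\mathbf p}(I),\hat{\mathbf p}((n-w,n])\big).$$
Let $\bar d(N)$ be any sequence of positive integers tending to infinity, write $x^+=\max(x,0)$, and define
$$A_1(I)=|I|\,\big(D^d_-(I)-D^d_+(I)\big),$$
$$A_2(I)=|I|\sum_{j=1}^{\bar d(N)}2^{-j}\Big(\big(D^j_-(I)-2\varepsilon\big)^+-\big(D^j_+(I)-2\varepsilon\big)^+\Big).$$
For $i=1,2$, put
$$H_i(s)=\max_{-m\le u\le s}A_i((u,s])+\min_{s\le v\le n}A_i((s,v]).$$
Since $H_i(-m)\le0\le H_i(n)$, there is a point $\hat\tau_i\in(-m,n]$ with $H_i(\hat\tau_i-1)\le0\le H_i(\hat\tau_i)$. Any such point may be used.

**Theorem 3** *Assume* (A2) *and let $\lambda,\gamma\in(0,1)$. The following bounds hold, with an almost surely finite $R$, simultaneously for all $m,n,w$ with $\lambda N\le w\le\min(m,n)$, all $B$ and all $(\varepsilon,B)$-admissible calibrations.*

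(a) *If $\delta_d>4\varepsilon$, there is a constant $\beta>0$ such that, whenever $B\le\beta N$,*
$$|\hat\tau_1|\le\frac{(2+\gamma)B}{\delta_d-4\varepsilon}+R .$$

(b) *If $\rho>4\varepsilon$, there is a constant $K$ such that $|\hat\tau_2|\le KB+R$.*

*Proof.* In each part we use finitely many orders $j$ and a constant $\kappa>0$, chosen below. Let $e$ be the maximum of the corresponding functions $e_j$, and put $\beta=\lambda\kappa/2$. Sample sizes below an almost surely finite threshold can be absorbed into $R$. We may therefore assume $r(N)+e(N)\le\beta N$.

If also $B\le\beta N$, Theorem 1 shows that the empirical distributions of the two end blocks are within $\varepsilon+\kappa$ of $\mathbf p_-$ and $\mathbf p_+$, respectively. For a right interval $I=(u,v]$, a second application of Theorem 1 gives
$$\begin{aligned}
|I|\,D^j_+(I)&\le(2\varepsilon+\kappa)|I|+b(I)+e(v),\\
|I|\,D^j_-(I)&\ge(\delta_j-2\varepsilon-\kappa)|I|-b(I)-e(v).
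\end{aligned}\tag{6}$$
For $s>0$, let $v\ge s$ attain the minimum in $H_i(s)$. Then
$$H_i(s)\ge A_i((0,s])+A_i((s,v]).\tag{7}$$
We will deduce that $H_i(s)>0$ for all $s$ above a threshold. Exchanging left and right shows that $H_i(s)<0$ for all $s$ below its negative. Then $|\hat\tau_i|$ is at most the threshold plus one.

(a) Use only the order $d$. Put $g=\delta_d-4\varepsilon$, and choose $\kappa<g/3$ with $2/(g-3\kappa)\le(2+\gamma)/g$. By (6),
$$A_1(I)\ge(g-2\kappa)|I|-2b(I)-2e(v).$$
By (7) and the additivity of $b$,
$$H_1(s)\ge(g-2\kappa)v-2b((0,v])-4e(v)\ge(g-3\kappa)s-2B-R_0,$$
where $R_0=\sup_v(2r(v)+4e(v)-\kappa v)<\infty$. This proves (a).

(b) Choose $d_0$ with $\delta_{d_0}>4\varepsilon$ and put $a=2^{-d_0}(\delta_{d_0}-4\varepsilon)$. Choose $d_1\ge d_0$ with $2^{-d_1}\le a/4$. Use the orders $j\le d_1$ and $\kappa=a/8$. We may assume $\bar d(N)\ge d_1$. Write $y(v)=B+r(v)+e(v)$.

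By (6), the term of $A_2(I)$ containing $D_-^{d_0}$ is at least $(a-\kappa)|I|-y(v)$. The other terms containing $D^j_-$ are nonnegative. The subtracted terms sum to at most $\kappa|I|+y(v)$ over $j\le d_1$, and to at most $a|I|/4$ over $j>d_1$. Hence $A_2(I)\ge a|I|/2-2y(v)$, and (7) yields
$$H_2(s)\ge av/2-4y(v)\ge as/4-4B-R_0,$$
where $R_0=\sup_v(4r(v)+4e(v)-av/4)<\infty$.

This gives $|\hat\tau_2|\le16B/a+R$ when $B\le\beta N$. If $B>\beta N$, then $|\hat\tau_2|\le N\le B/\beta$. So (b) holds with $K=16/(\lambda a)$. □

Under the hypotheses of Sinn et al., we have $\varepsilon=B=0$ and, by Lemma 1, $\delta_d>0$. Part (a) then gives an almost surely bounded error. Rounding $\hat\tau_1$ to the nearest block boundary identifies the true boundary for all large $w$.

### 3.2 LOWER BOUNDS

Both lower bounds construct two scenarios with the same observations but with change-points $k$ positions apart. Whenever the observations agree, the two errors of any estimator add up to at least $k$. We call $(m,n)$ the *shape* of a sample.

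**Theorem 4** *Let $M\in\mathbb N$, and let $\delta>0$ and $\varepsilon_1,\varepsilon_2\ge0$ be multiples of $1/M$. Put $\bar\varepsilon=\varepsilon_1+\varepsilon_2$, suppose that $2\bar\varepsilon\le\delta\le1-\bar\varepsilon$, and take $r\equiv3M$. There are processes $\mathbf X^1,\mathbf X^2$ satisfying* (A1)*,* (A2) *and $\delta_d=\delta$ for all $d$, with the following property.*

*Let $B_1,B_2\ge0$ be integers and let $k$ be a positive multiple of $M$ with*
$$(\delta-2\bar\varepsilon)\,k\le B_1+B_2 .$$
*For all $m,n$, a sample of $\mathbf X^1$ of shape $(m,n+k)$ and a sample of $\mathbf X^2$ of shape $(m+k,n)$ can be coupled and calibrated so that the observed vectors coincide. The calibration of $\mathbf X^i$ is $(\varepsilon_i,B_i)$-admissible.*

*Proof.* Let $\Phi$ be uniform on $\{0,\ldots,M-1\}$, and let $(\xi_t)$ be i.i.d. uniform on $(0,1/2)$ and independent of $\Phi$. Put $\varphi_t=((t+\Phi)\bmod M)/M$. For a multiple $a\in[0,1]$ of $1/M$, let $\sigma_t(a)=1$ if $\varphi_t<a$, and $\sigma_t(a)=-1$ otherwise.

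Define $\mathbf X(a,a')$ by $X_t=W_t+\xi_t$. Here $W_0=0$, and $W_t-W_{t-1}$ equals $\sigma_t(a)$ for $t\le0$ and $\sigma_t(a')$ for $t>0$.

Given $\Phi$, a vector of consecutive increments is a surjective affine image of a vector of the $\xi_t$, so (A1) holds. Each regime is a factor of the product of a cyclic rotation and an i.i.d. shift, so (A2) holds.

The sign of $Y_t$ is that of $W_t-W_{t-1}$. Hence $\delta_1=|a-a'|$, and $\delta_d\ge|a-a'|$ by Lemma 1. Now couple the two regimes through the same $\Phi$ and $(\xi_t)$. The times at which their signs differ form a reconciling set, whose expected size in $d$ steps is $d|a-a'|$. Thus $\delta_d=|a-a'|$.

Take $\mathbf X^1=\mathbf X(0,\delta)$ and $\mathbf X^2=\mathbf X(\bar\varepsilon,\delta+\bar\varepsilon)$. Shift the second process so that its change occurs at time $k$. Since $M$ divides $k$, both can be realized with the same $\Phi$ and $(\xi_t)$ on the times $-m,\ldots,k+n$. Their signs differ exactly in the following cases:

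- $t\le0$ and $\varphi_t\in[0,\bar\varepsilon)$;
- $0<t\le k$ and $\varphi_t\in[\bar\varepsilon,\delta)$;
- $t>k$ and $\varphi_t\in[\delta,\delta+\bar\varepsilon)$.

Each of the three ranges of $\varphi_t$ has length at least $\bar\varepsilon$. In each range, assign the times corresponding to the initial part of length $\varepsilon_1$ to a set $C_1$, and those corresponding to the next part of length $\varepsilon_2$ to a set $C_2$. There remain $(\delta-2\bar\varepsilon)k$ times, all in $(0,k]$. Distribute them so that $C_i$ receives at most $B_i$. By periodicity on each of the three stretches,
$$\#(C_i\cap I)\le\varepsilon_i|I|+B_i+3M$$
for every interval $I$.

In scenario $i$, use translations $h_t(x)=x+\omega_t$. Let $\omega_t$ jump by $\pm2$ at the times in $C_i$, so as to reverse the step of $W$ there, and choose $\omega_{-m}$ so that $Z_{-m}=\xi_{-m}$. Every disagreement of signs is reversed in exactly one scenario, so the observed vectors coincide. □

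These calibrations depend on the signal only through $\Phi$. If we fix them at their values for $\Phi=0$, they are deterministic, and the observations still coincide with probability at least $1/M$.

Theorem 4 uses particular regimes. The next bound applies to all regimes, even when the estimator knows them.

**Theorem 5** *Let $\mathbf X$ satisfy* (A1) *and* (A2)*, and let $\alpha\in(0,1)$. There are a process $\mathbf X'$ with the same two regimes and a nondecreasing function $r(k)=o(k)$ with the following property.*

*Let $\varepsilon,B\ge0$ and $k\in\mathbb N$ satisfy $(\rho-2\varepsilon)k\le2B$. For all $m,n$, samples of $\mathbf X'$ of shapes $(m,n+k)$ and $(m+k,n)$ can be coupled and given random $(\varepsilon,B)$-admissible calibrations so that the observed vectors coincide with probability at least $1-\alpha$.*

*Proof.* Let $P$ and $Q$ be the two-sided stationary extensions of the regimes before and after the change. Both are ergodic. For increment sequences $y,y'$, let $c(I)$ refer to their partial sums.

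*Step 1: a stationary coupling.* For $L\in\mathbb N$, couple the patterns of order $L$ optimally in (2), and draw $y\sim P$ and $y'\sim Q$ conditionally on these patterns. The resulting coupling satisfies $\mathbb E\,c((0,L])=L\delta_L\le L\rho$. Let $\nu_L$ be the average of its shifts by $0,\ldots,L-1$. For $\ell\le L$, the second inequality in (3), together with $c(I)\le|I|$, gives
$$\mathbb E_{\nu_L}c((0,\ell])\le\ell\rho+\ell^2/L .$$

The couplings of $P$ and $Q$ form a weakly compact set. A subsequence of $(\nu_L)$ therefore converges to a coupling $\nu$, which is shift invariant. Since the marginals are fixed, the probabilities of all measurable rectangles converge as well: approximate their sides by bounded continuous functions in $L^1(P)$ and $L^1(Q)$. The function $c((0,\ell])$ is a finite linear combination of indicators of rectangles. Hence $\mathbb E_\nu c((0,\ell])\le\ell\rho$ for every $\ell$.

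By (1) and the subadditive ergodic theorem (Kingman, 1968), applied to $-c$, the bounded sequence $c((0,\ell])/\ell$ converges $\nu$-almost surely. Its limit has mean at most $\rho$. By (3) and the ergodicity of $P$ and $Q$, the limit is almost surely at least $\delta_d$ for every $d$. So it equals $\rho$. The same argument applies to $c((-\ell,0])/\ell$.

Egorov's theorem now provides a nondecreasing function $r_0(\ell)=o(\ell)$ and an event $\Omega_0$ of probability at least $1-\alpha/2$ on which
$$|c((0,\ell])-\rho\ell|\le r_0(\ell)\quad\text{and}\quad|c((-\ell,0])-\rho\ell|\le r_0(\ell)\qquad\text{for all }\ell\ge0 .$$
Let $\Omega_k$ be the same event centered at time $k$. On $\Omega_0\cap\Omega_k$, inequality (1) gives
$$c((u,v])\le\rho(v-u)+2\min\big(r_0(v),r_0(k-u)\big)\qquad\text{for }0\le u\le v\le k.\tag{8}$$

*Step 2: the recalibration times.* Let $x^1$ have increments $y_t$ for $t\le0$ and $y'_t$ for $t>0$, with $x^1_0=0$. This process is $\mathbf X'$. Define $x^2$ in the same way, but with the switch and the zero at time $k$. By stationarity of $\nu$, it is a shifted copy of $\mathbf X'$. We observe both at the times $-m,\ldots,k+n$. Outside $\Omega_0\cap\Omega_k$, use the identity calibration. From now on, we work on this event.

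Let $S$ be a smallest reconciling set for $(0,k]$. For every nonempty $I=(u,v]\subset(0,k]$, we have $\#(S\cap I)\le c(I)+2$. Indeed, replacing $S\cap I$ by a smallest reconciling set for $I$, together with $u+1$ and $v$, gives another reconciling set.

The set $S^*=S\cup\{1,k\}$ reconciles $x^1$ and $x^2$ on the whole sample, because their increments agree outside $(0,k]$. Assign its elements alternately, in increasing order, to $C_1$ and $C_2$. For any interval $I$, put $I'=I\cap(0,k]$. By (8),
$$\#(C_i\cap I)\le\tfrac12c(I')+3\le\tfrac12\rho|I'|+r_0(\|I\|)+3,$$
where $\|I\|$ is measured from the change-point of scenario $i$. Since $|I'|\le k$, the hypothesis gives $\rho|I'|/2\le\varepsilon|I|+B$. So $C_i$ satisfies (A3) with $r=r_0+3$.

*Step 3: the common observation.* Let $J_0,J_1,\ldots$ be the pieces determined by $S^*$. In each scenario, each piece lies within one regime. By (A1), it almost surely contains no ties.

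Put $z=x^1$ on $J_0$. Suppose that $z$ has been defined on $J_j$ and has the same strict order there as $x^1$ and $x^2$. Let $i$ be the index for which the cut between $J_j$ and $J_{j+1}$ does not belong to $C_i$. Choose a strictly increasing, piecewise linear map $h$ with $h(x^i_t)=z_t$ on $J_j$, and set $z_t=h(x^i_t)$ on $J_{j+1}$. On $J_{j+1}$, the sequence $z$ again has the same strict order as $x^1$ and $x^2$, so the construction continues.

Each piece determined by $C_i$ consists of one or two consecutive sets $J_j$. By construction, $z$ is a strictly increasing function of $x^i$ on it. Thus $z$ is an admissible observation in both scenarios. □

To summarize these results, say that an estimator has *slope $K$ at density $\varepsilon$* on a class of processes if the following holds. For each process in the class and each $r$, there are $\beta>0$ and an almost surely finite $R$ such that $|\hat\tau|\le KB+R$ for all $(\varepsilon,B)$-admissible calibrations, whenever $\min(m,n)\ge N/3$ and $B\le\beta N$.

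**Corollary 1** *Fix $d$ and $0<\delta<2/3$. Let $\mathcal P$ be the class of processes satisfying* (A1)*,* (A2) *and $\delta_d\ge\delta$.*

(i) *For $\varepsilon<\delta/4$, the infimum of the attainable slopes at density $\varepsilon$ on $\mathcal P$ is $1/(\delta-4\varepsilon)$.*

(ii) *Among estimators that have a finite slope on $\mathcal P$ at every density below $\delta/4$, this infimum is $2/(\delta-4\varepsilon)$.*

(iii) *If $\varepsilon>\delta/4$, or if $\varepsilon=\delta/4$ is rational, no estimator achieves $\hat\tau/N\to0$ in probability for all processes in $\mathcal P$, all $r$ and all $(\varepsilon,0)$-admissible calibrations. This holds even if $\min(m,n)\ge N/3$.*

(iv) *Let $\mathbf X$ satisfy* (A1) *and* (A2)*, with $\rho>0$. On the class of all processes having the same two regimes as $\mathbf X$, the infimum of the attainable slopes at density $0$ is $1/\rho$.*

*Proof.* The upper bounds in (i) and (iv) follow from Theorem 2 by taking $\theta-2\varepsilon$ and $\gamma$ small. In (iv), we also take the order large and use Lemma 1. The upper bound in (ii) is Theorem 3(a) with $w=\lceil N/3\rceil$.

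For the lower bounds in (i) and (ii), apply Theorem 4 with rational parameters $\delta'\in[\delta,2/3]$, $\varepsilon_1\le\varepsilon$ and $\varepsilon_2<\delta/4$. Take the largest permitted $k$, put $m=n=B^2$, and let the integer $B$ tend to infinity. The remainders $R_1,R_2$ of the two scenarios have laws that do not depend on $B$.

For (i), take $\varepsilon_2=\varepsilon_1$ and $B_1=B_2=B$. An estimator with slope $K$ gives $k\le2KB+R_1+R_2$. Hence $K\ge1/(\delta'-4\varepsilon_1)$. Now let $\delta'\to\delta$ and $\varepsilon_1\to\varepsilon$.

For (ii), take $B_1=B$ and $B_2=0$. Then $k\le KB+R_1+R_2$, so $K\ge1/(\delta'-2\varepsilon_1-2\varepsilon_2)$. Let $\delta'\to\delta$, $\varepsilon_1\to\varepsilon$ and $\varepsilon_2\to\delta/4$.

For (iii), choose a rational $\delta'$ with $\delta\le\delta'\le\min(4\varepsilon,2/3)$, and take $\varepsilon_1=\varepsilon_2=\delta'/4$ and $B_1=B_2=0$. Theorem 4 then permits arbitrarily large $k$. With $m=n=k$, one of the two errors is at least $N/6$.

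For (iv), apply Theorem 5 with $\varepsilon=0$, $\alpha=1/2$, $k=\lfloor2B/\rho\rfloor$ and $m=n=B^2$. With probability at least $1/2$, we have $k\le2KB+R_1+R_2$. Letting $B\to\infty$ gives $K\ge1/\rho$. □

By the observation following Theorem 4, the lower bounds in (i)–(iii) remain valid if only deterministic calibrations are allowed.

### 3.3 EFFICIENT COMPUTATION

Fix $d$. Once cumulative pattern counts have been stored, each $\hat{\mathbf p}(I)$ is available in constant time. Each value of $\mathrm{MMD}_d$ is the solution of a transport problem whose size depends only on $d$.

The estimator of Theorem 2 needs $O(N^2)$ such evaluations. One value of $H_1$ needs $O(N)$, and bisection finds a sign change of $H_1$ from $O(\log N)$ values. Bisection does not require monotonicity here, because Theorem 3 covers every sign change. Hence $\hat\tau_1$ needs $O(N\log N)$ evaluations.

### 3.4 RELATED WORK

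The closest work is that of Sinn et al. (2012), from which we take the model and the use of MMD on ordinal patterns; see also Sinn, Keller and Chen (2013). Unakafov and Keller (2018) use the conditional entropy of patterns. Betken, Micali and Schmidt-Hieber (2025) derive limit theorems and a change-point test for series whose increments form a linear process.

For undistorted stationary ergodic data, Ryabko and Ryabko (2010) and Khaleghi and Ryabko (2016) locate changes with error $o(N)$. Errors bounded in probability were obtained by Dümbgen (1991) for independent data and by Ben Hariz, Wylie and Zhang (2007) under a decay condition on correlations. The last two papers also measure discrepancies by general seminorms. Comparing adjacent windows is standard, and Cheng et al. (2019) do so with a transport distance.

Li and Yu (2021) study changes in the mean of independent observations under time-varying Huber contamination. They find detection boundaries and localization rates up to constants and logarithmic factors, and they point out that clusters of corruptions lie outside their model. Tang et al. (2026) study the online problem under contamination. Our results allow clusters and arbitrary ergodic dependence, and they give exact constants.

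Several ingredients are borrowed. The idea that a transport distance governs whether two memoryless sources can be told apart under attack appears in Barni and Tondi (2014) and Tondi, Merhav and Barni (2018). The quantity $\rho$ is an analogue of Ornstein's $\bar d$-distance for the non-additive cost $c$. Step 1 in the proof of Theorem 5 adapts the usual construction of an optimal stationary coupling (Gray, Neuhoff and Shields, 1975). Condition (A3) is modeled on the rate-and-burst constraint of Cruz (1991). Lower bounds from overlapping contamination neighborhoods go back to Huber (1964).

## 4 EXAMPLES

**Change of an autoregressive coefficient.** Sinn et al. simulate Gaussian AR(1) series whose coefficient changes from $0.1$ to $0.4$. Consider the two corresponding stationary regimes. For coefficient $\phi$, consecutive increments have correlation $-(1-\phi)/2$. They therefore have opposite signs with probability $\pi^{-1}\arccos(-(1-\phi)/2)$, which is about $0.6486$ and $0.5970$ in the two cases. Lemma 1 gives $\delta_2>0.0257$.

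By Theorem 3(a), the error remains bounded when the device is recalibrated arbitrarily once every 160 observations. At a sampling rate of 256 Hertz, this is 1.6 times per second. If instead only the total number $B$ of recalibrations is limited, Theorem 2 with small $\theta$ and $\gamma$ bounds the error by $39B+R$ throughout its range.

**Failure of the Gaussian kernel statistic.** The estimator of Sinn et al. can fail at an arbitrarily small positive density. Take $d=1$, multiples $0<\varepsilon<\delta\le1$ of $1/M$, and the process $\mathbf X(0,\delta)$ from the proof of Theorem 4. Let there be two blocks before the change and $j$ blocks after it. In the second block, reverse the steps at the times with $\varphi_t<\varepsilon$. This calibration is $(\varepsilon,0)$-admissible with $r\equiv M$. As the block length grows, the frequencies of upward steps in the blocks converge to $0,\varepsilon,\delta,\ldots,\delta$.

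Let $\psi(z)$ be the feature vector of the Gaussian kernel at the pattern distribution with upward frequency $z$. The distance $\|\psi(z)-\psi(z')\|$ increases strictly with $|z-z'|$. At the true split, the statistic therefore converges to
$$\big\|\tfrac12(\psi(0)+\psi(\varepsilon))-\psi(\delta)\big\|\ <\ \|\psi(0)-\psi(\delta)\| .$$
At the split after the first block, it converges to
$$\Big\|\psi(0)-\frac{\psi(\varepsilon)+j\psi(\delta)}{j+1}\Big\|,$$
which tends to $\|\psi(0)-\psi(\delta)\|$ as $j\to\infty$. For every sufficiently large fixed $j$, the estimator thus eventually selects a wrong boundary. On the same data, $\hat\tau_1$ has bounded error whenever $\varepsilon<\delta/4$.

## 5 CONCLUSIONS

With a function class matched to recalibrations, MMD of ordinal pattern distributions locates a change between ergodic regimes with the optimal slope in $B$. The minimax slope is $1/(\delta_d-4\varepsilon)$ when the background density is known, and twice as large when the estimator must adapt to it. At density zero, the optimal slope for each pair of regimes is $1/\rho$.

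The remainder $R$ depends on the speed of convergence in the ergodic theorem, and we give no bound on its distribution. We have also not determined the optimal slope for an estimator that chooses the order from the data, nor treated several change-points.

## References

Bandt, C. and Pompe, B. (2002). Permutation entropy: a natural complexity measure for time series. *Physical Review Letters* 88, 174102.

Barni, M. and Tondi, B. (2014). Source distinguishability under distortion-limited attack: an optimal transport perspective. arXiv:1407.3704.

Ben Hariz, S., Wylie, J. J. and Zhang, Q. (2007). Optimal rate of convergence for nonparametric change-point estimators for nonstationary sequences. *Annals of Statistics* 35, 1802–1826.

Betken, A., Micali, G. and Schmidt-Hieber, J. (2025). Ordinal patterns based change point detection. arXiv:2502.03099.

Cheng, K. C., Aeron, S., Hughes, M. C., Hussey, E. and Miller, E. L. (2019). Optimal transport based change point detection and time series segment clustering. arXiv:1911.01325.

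Cruz, R. L. (1991). A calculus for network delay, Part I. *IEEE Transactions on Information Theory* 37, 114–131.

Dümbgen, L. (1991). The asymptotic behavior of some nonparametric change-point estimators. *Annals of Statistics* 19, 1471–1495.

Gray, R. M., Neuhoff, D. L. and Shields, P. C. (1975). A generalization of Ornstein's $\bar d$ distance with applications to information theory. *Annals of Probability* 3, 315–328.

Gretton, A., Borgwardt, K. M., Rasch, M. J., Schölkopf, B. and Smola, A. (2012). A kernel two-sample test. *Journal of Machine Learning Research* 13, 723–773.

Huber, P. J. (1964). Robust estimation of a location parameter. *Annals of Mathematical Statistics* 35, 73–101.

Khaleghi, A. and Ryabko, D. (2016). Nonparametric multiple change point estimation in highly dependent time series. *Theoretical Computer Science* 620, 119–133.

Kingman, J. F. C. (1968). The ergodic theory of subadditive stochastic processes. *Journal of the Royal Statistical Society B* 30, 499–510.

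Li, M. and Yu, Y. (2021). Adversarially robust change point detection. arXiv:2105.10417.

Ryabko, D. and Ryabko, B. (2010). Nonparametric statistical inference for ergodic processes. *IEEE Transactions on Information Theory* 56, 1430–1435.

Sinn, M., Ghodsi, A. and Keller, K. (2012). Detecting change-points in time series by maximum mean discrepancy of ordinal pattern distributions. *Proceedings of UAI 2012*; arXiv:1210.4903.

Sinn, M., Keller, K. and Chen, B. (2013). Segmentation and classification of time series using ordinal pattern distributions. *European Physical Journal Special Topics* 222, 587–598.

Tang, E. Y. N., Chen, Y., Li, M. and Yu, Y. (2026). Online change point detection under heavy-tailedness and contamination. arXiv:2606.09737.

Tondi, B., Merhav, N. and Barni, M. (2018). Detection games under fully active adversaries. arXiv:1802.02850.

Unakafov, A. M. and Keller, K. (2018). Change-point detection using the conditional entropy of ordinal patterns. *Entropy* 20, 709.
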